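# The Number of Connected Planar Segments in a Curved Range Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Range segmentation describes a surface by regions, on each of which a plane fits the data. We ask how many regions are needed when the surface is curved, every region is path-connected, and the vertical error is at most $h$. Let $I$ be a noise-free, real-analytic image on the unit square. If $\det\nabla^2I\le0$ everywhere, we prove that the least number $N(h)$ of regions satisfies

$$\lim_{h\to0}\;4h\log\log(1/h)\,N(h)=\int\sqrt{-\det\nabla^2 I}.$$

If the determinant is positive somewhere, $N(h)$ has order $1/h$. Connected regions therefore beat the best triangulations of a saddle by an unbounded factor. We apply the lower bound to an idealized form of kernel-based plane extraction, and show that its segments must fragment on images with negative curvature throughout.

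## 1 Introduction

Piecewise planar models are a standard description of range data. Singh, Arora and Ahuja [1] compute one by maximizing a kernel likelihood over all planes, removing the data that support the winner, and repeating. Their test scenes are polyhedral, and their first motivating problem is to estimate the number of planar patches. On a curved scene this number depends on the tolerance $h$, and it also depends on what counts as a patch. A segment in [1] is extracted from the support of a global plane, so it can have any shape and any number of components. The benchmark [2] on which the method is tested defines segments to be connected. This raises two questions: (a) how few connected segments of arbitrary shape can describe a curved surface, and (b) does global extraction respect connectedness?

Earlier work treats triangles. Pottmann et al. [3] found the optimal interpolating triangulations of quadratic surfaces. Atariah, Rote and Wintraecken [4] improved the constant for saddles by letting the vertices leave the surface. Burlacu, Hager and Hildebrand [5] recently studied optimal continuous and discontinuous approximations of $xy$ on triangles. In all these settings the number of pieces has order $1/h$. We know of no earlier bound for general connected pieces. Our construction borrows from Bohr's staircase in the differentiation of integrals [6,7], where thin hyperbolic regions are removed from a square and the procedure is repeated on the remainder. Passing from quadratic to general surfaces by patches follows [8].

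This paper makes three contributions. (A) For $C^3$ images of nonpositive curvature, we construct connected segmentations with $O(1/(h\log\log(1/h)))$ segments and an explicit leading constant. (B) For real-analytic images of nonpositive curvature, we prove a lower bound with the same constant. It rests on a packing estimate for disjoint L-shaped paths. (C) For analytic images of strictly negative curvature, we show that idealized kernel plane extraction produces segments with, on average, at least a constant times $\log(1/h)/\log\log(1/h)$ components. All results concern noise-free images on a continuous domain, and the fitted planes need not agree along segment boundaries.

Section 2 defines the problem. Section 3 gives the construction and then the lower bound. Section 4 applies the lower bound to plane extraction.

## 2 Piecewise Planar Models

The image domain is $\mathcal D=[0,1)^2$, and $I$ is defined on a neighborhood of its closure. A *plane* is an affine function. We write $T_p$ for the tangent plane at $p$, and

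$$U_p=I-T_p,\qquad \Delta=\det\nabla^2I,\qquad d\mu=\sqrt{\max(-\Delta,0)}\,dt,\qquad L=\log(1/h).$$

Logarithms are natural, and measures of arbitrary sets are outer measures. Asymptotic notation refers to $h\to0$ with $I$ fixed.

**Definition 1 (Connected Segmentation)** *An $h$-segment is a path-connected set $S\subset\mathcal D$, together with a plane $P$ such that $|I-P|\le h$ on $S$. We denote by $N(h)$ the least number of $h$-segments that partition $\mathcal D$.*

**Lemma 2 (Slab Areas)** *Let $I$ be $C^2$.*

*(i) For fixed $c>0$, the set $\{|I-P|\le h,\ |\nabla(I-P)|\ge c\}$ has area $O(h)$, uniformly in the plane $P$.*

*(ii) If $\Delta>0$ somewhere in $\mathcal D$, then $N(h)$ has order $1/h$.*

*Proof.* (i) Cut $\mathcal D$ into squares on which $\nabla I$ varies by less than $c/4$. On a square meeting the set, one partial derivative of $I-P$ exceeds $c/4$ in modulus throughout. Integrate in that direction.

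(ii) Squares whose side is a small multiple of $\sqrt h$ give $N(h)=O(1/h)$. Conversely, after a change of sign, the eigenvalues of $\nabla^2I$ exceed some $c>0$ on a closed disc in $\mathcal D$. Take polar coordinates at the minimizer of $u=I-P$ on this disc. Then $\partial_ru\ge cr$, so $\{|u|\le h\}$ meets the disc in area at most $4\pi h/c$. □

It remains to treat images with $\Delta\le0$.

## 3 Connected Segmentation of Saddles

### 3.1 Nested Hyperbolic Bands

We begin with $I=xy$, and write $n(h)$ for $N(h)$ in this case. Translating a square changes $xy$ only by a plane. Hence a square of side $s$ needs $n(h/s^2)$ segments.

**Lemma 3 (The Standard Saddle)** $n(h)\le(1+o(1))/(4h\log L)$.

*Proof.* Put $\nu(h)=h\,n(h)$. A grid of $\lceil h^{-1/2}\rceil^2$ squares shows that $\nu(h)\le4$ for $h\le1$.

Fix an integer $M\ge2$ and let $h\le M^{-6}$. For $0\le j<M$, put $c_j=j/M$ and

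$$H_j=\{(x,y)\in[c_j,1)^2:\ (x-c_j)(y-c_j)<M^{-2}\}.$$

This set lies in the corridor $c_j\le\min(x,y)<c_{j+1}$, so the $H_j$ are disjoint. Their total area is

$$M^{-2}\sum_{j=0}^{M-1}\bigl(1+2\log(M-j)\bigr)\ \ge\ q:=\frac{2\log M-1}{M}.$$

Slice $H_j$ into $\lceil1/(2hM^2)\rceil$ bands, on each of which $(x-c_j)(y-c_j)$ ranges over an interval of length at most $2h$. Every level set is path-connected and meets the diagonal. Thus each band is an $h$-segment.

Next divide $\mathcal D$ into half-open cells of side $M^{-3}$. Each cell lies in one corridor. Call a cell *mixed* if it meets both $H_j$ and its complement. By monotonicity, each diagonal of the grid has at most one mixed cell for each $j$. The mixed cells therefore have total area at most $2M^{-2}$.

The part of a mixed cell outside $H_j$ is convex. A square grid cuts it into at most $4M^{-6}/h$ convex $h$-segments. The cells disjoint from all $H_j$ have total area at most $1-q$, and we segment them recursively. This gives

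$$\nu(h)\le\frac1{2M}+\frac9{M^2}+(1-q)\,\nu(hM^6).$$

If $h\le M^{-6M}$, we may iterate $M$ times to obtain

$$\nu(h)\le\frac{1/2+9/M}{2\log M-1}+4e^{-qM}=\frac{1/2+9/M}{2\log M-1}+\frac{4e}{M^2}.$$

Take $M=\lfloor L/(6\log L)\rfloor$. □

**Theorem 4 (Upper Bound)** *If $I$ is $C^3$ and $\Delta\le0$ on $\mathcal D$, then*

$$N(h)\le\frac{\mu(\mathcal D)+o(1)}{4h\log L}.$$

*Proof.* Divide $\mathcal D$ into square patches of side $\rho\sim h^{2/5}$. On each patch, $I$ is within $O(h^{6/5})$ of its quadratic Taylor polynomial at the center. It suffices to segment that polynomial with tolerance $h'=h(1-1/L)$. Let $\delta$ be the value of $-\Delta$ at the center.

If $\delta\le L^{-4}$, one Hessian eigenvalue has modulus at most $L^{-2}$. Use rectangles aligned with the eigenvectors, with sides small multiples of $\sqrt h$ and $L\sqrt h$. Their intersections with the patch give $O(\rho^2/(hL))$ convex segments.

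Otherwise the quadratic part is $\ell_1\ell_2$, for linear forms of bounded norm whose determinant has modulus $\sqrt\delta\ge L^{-2}$. Tile the plane with half-open squares of side $s=\rho L^{-3}$ in the coordinates $(\ell_1,\ell_2)$. Each tile has area $s^2/\sqrt\delta$ and diameter $O(\rho/L)$.

At most $\rho^2\sqrt\delta/s^2$ tiles lie inside the patch. Since $\log(s^2/h')\sim L/5$, Lemma 3 segments each of them into at most $(1+o(1))s^2/(4h\log L)$ pieces. The tiles meeting the patch boundary have total area $O(\rho^2/L)$. Subdivide each into $O(s^2/h)$ small parallelograms and intersect these with the patch. This adds $O(\rho^2/(hL))$ convex segments.

Summing over the patches gives a Riemann sum for $\mu(\mathcal D)$. □

### 3.2 Packing Hooks

A segment of area much larger than $h$ must follow a hyperbola around its corner and out along both arms. We now bound the area that such corners can occupy. On a general surface the arms are curved, so we allow a family of reference curves.

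Consider uniformly bounded curves $y=\sigma_p(x)$ over a bounded interval $J$, indexed by *centers* $p=(a,b)$. Call the family *nearly affine* if every difference factors as

$$\sigma_{p'}-\sigma_p=g\,\phi,\qquad |g-1|\le0.01,\qquad \max_J|\phi'|\le1.01\min_J|\phi'|,\tag{1}$$

with $\phi$ continuously differentiable. For $I=xy$ the curves will be the lines $y=b$.

**Definition 5 (Hook)** *Let $[a-Ww,a+Ww]\subset J$ and $Wv\le1$, and put*

$$\xi=(x-a)/w,\qquad \zeta=(y-\sigma_p(x))/v.$$

*A $W$-hook with center $p$ and size $(w,v)$ is a path in the box $B=\{|\xi|,|\zeta|\le W\}$ that satisfies $\min(|\xi|,|\zeta|)\le3$ and joins a side $|\xi|=W$ to a side $|\zeta|=W$. Its core is the set $\{|\xi|,|\zeta|\le3\}$.*

**Lemma 6 (Packing)** *Fix a nearly affine family, a number $\Gamma>0$, and a sufficiently large $W$. Take finitely many $W$-hooks of sizes $(w,\Gamma/w)$, where each $w$ is a power of two. If hooks with different centers are disjoint, then the cores cover area at most $C/W$. The constant $C$ depends only on $J$ and the bound on the curves.*

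*Proof.* Split the hooks into 24 subfamilies, according to the sides they join and the residue of $\log_2w$ modulo 6. After reflections, we may assume that all hooks run from $\xi=W$ to $\zeta=W$, and that distinct widths differ by a factor of at least 64.

Call two hooks *close* if they have the same size, $|a-a'|\le1000w$, and $|\sigma_{p'}-\sigma_p|\le475v$ at all abscissas of both cores. Choose a maximal subfamily with no close pair. If it has $m$ members, all the cores together cover area $O(m\Gamma)$.

Assign to each chosen hook the strip

$$G=\Bigl\{\frac W{20}\le\xi\le\frac W{10},\quad\Bigl|\zeta-\frac{W/5-\xi}{100}\Bigr|\le1\Bigr\}.$$

The strips have area $W\Gamma/10$ and lie in a fixed bounded region. It suffices to show that they are disjoint.

Suppose that the strips of $\lambda$ and $\lambda'$ share a point. Label them so that either $w'\ge64w$, or $w'=w$ and $a'\le a$. We work in the coordinates of $\lambda$, and put $D(\xi)=(\sigma_{p'}-\sigma_p)/v$. Let $s$ be the $\xi$-coordinate of the common point. The definition of $G$ gives $|D(s)|\le W/500$. More precisely:

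- If $w'=w$, then $e=(a-a')/w$ lies in $[0,W/20]$, and $|D(s)-e/100|\le2$.
- If $w'\ge64w$, then $D(s)>6$. Moreover, the range $|\xi|\le W$ lies within the range $3<\xi'<W$ of $\lambda'$.

In both cases each hook has a subpath crossing the strip $4\le\xi\le W/2$ within vertical distance 3 of its reference curve. So $D$ cannot exceed $6$ at one edge of this strip and be below $-6$ at the other. Otherwise the centers would differ and the two subpaths would intersect.

Write $D=g\phi$ as in (1). Both edges are at distance at least $W/21$ from $s$, so

$$\min|\phi'|\le21(|\phi(s)|+7)/W.$$

Using (1) again, we obtain

$$|D(\xi)|\le25\,(|D(s)|+7)\le W/10\qquad(|\xi|\le W).\tag{2}$$

If $w'=w$ and $e\le1000$, then (2) gives $|D|\le475$, and the hooks are close. We may therefore assume $e>1000$ when $w'=w$. In all remaining cases the centers differ and $D(s)>6$.

Follow $\lambda'$ from its last visit to $\xi=s$ until its endpoint. This subpath starts in the quadrant $\{\xi>3,\zeta>3\}$ of $B$. Inside $B$, the hook $\lambda$ separates that quadrant from the left side, from the bottom side, and from the other three quadrants $\{\pm\xi>3,\pm\zeta>3\}$. The subpath avoids $\lambda$, so it reaches none of these while it remains in $B$.

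It cannot reach the right side, because $\xi\le s$. Nor can it reach the top side at $\xi\ge-3$. Indeed, for $-3\le\xi\le s$ it satisfies $\xi'>3$, and hence $|\zeta|\le W/10+3$ by (2). The subpath therefore stays in $B$ and avoids the quadrant $\{\xi<-3,\zeta>3\}$.

Now consider its endpoint, where $|\xi'|\le3$ and $\zeta'=W$. If $w'\ge64w$, the endpoint has $\xi<-W$. If $w'=w$, it has $\xi\le3-e<-3$ and $\zeta\ge0.9W$. Both are impossible. □

### 3.3 Local Geometry of a Segment

From now on $I$ is real-analytic and $\Delta\le0$ on $\mathcal D$. Where $\Delta<0$, the null directions of $\nabla^2I$ define two families of *asymptotic curves* in the image plane.

**Definition 7 (Regular Point)** *An interior point $p$ with $\Delta(p)<0$ is regular if:*

*(i) each asymptotic family either consists of straight lines near $p$, or has nonzero curvature at $p$;*

*(ii) $T_p\ne T_q$ for every other interior point $q$ with $\Delta(q)<0$.*

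Regular points have full $\mu$-measure. For (i), the curvatures are locally analytic functions. For (ii), take two disjoint discs on which $\nabla I$ is a diffeomorphism. On each disc the intercept of the tangent plane is a function of its slope, and the gradient of this function is minus the point of tangency. The difference of the two functions has nonzero gradient, so it vanishes on a null set. Countably many pairs of discs suffice.

**Lemma 8 (Normal Form)** *Let $p_0$ be regular and $\varepsilon>0$. There are a chart $(x,y)$, a number $r\in(0,1)$, and a neighborhood $V_1$ of $p_0$ with the following properties. Each $p=(a,b)\in V_1$ has coordinates $(\alpha,\beta)$ centered at $p$, defined on a square $Q_p=\{|\alpha|,|\beta|\le r\}$ with $V_1\subset Q_p\subset\operatorname{int}\mathcal D$, in which*

$$U_p=\alpha\beta,\qquad d\mu\le(1+\varepsilon)\,d\alpha\,d\beta.$$

*The curves $\beta=0$ are graphs $y=\sigma_p(x)$. They extend to a nearly affine family over an interval containing every $[a-r,a+r]$, and*

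$$|y-\sigma_p(x)-\beta|\le0.01|\beta|,\qquad |x-a-\alpha|\le0.01|\alpha|+C\beta^2.\tag{3}$$

*The same holds with the two axes interchanged.*

*Proof.* Take the asymptotic curves as coordinate lines. Taylor's formula gives

$$U_p=f_{11}(x-a)^2+f_{12}(x-a)(y-b)+f_{22}(y-b)^2.$$

The coefficients are analytic in $(p,x,y)$, and $f_{11}=f_{22}=0$ at $p$. Scale $y$ so that $f_{12}=1$ when both $p$ and $(x,y)$ equal $p_0$.

Factoring this binary form gives $U_p=\alpha\beta$, with $d\alpha=dx$ and $d\beta=f_{12}\,dy$ at $p$. Comparing Hessians gives $d\mu=d\alpha\,d\beta$ at $p$. The curves $\alpha=0$ and $\beta=0$ are tangent to the axes at $p$. The measure bound and (3) follow on choosing $r$ small and then $V_1$ smaller.

It remains to check (1). Write $\sigma_p(x)=b+(x-a)^2k(p,x)$. If the curves $y=b$ are straight in the image plane, then $I$ is affine along them. In that case $\sigma_p\equiv b$, and (1) is immediate.

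Otherwise, let $c(x)$ be the asymptotic curve of this family through $p_0=(a_0,b_0)$. Since $\nabla^2I(c',c')=0$, the third derivative of $U_{p_0}(c(x))$ at $a_0$ equals $\nabla^2I(c',c'')$. This is nonzero because $c''$ is not parallel to $c'$. The same derivative equals $-6k_0$, where $k_0=k(p_0,a_0)$. Hence $k_0\ne0$.

Take $V_1$ convex in the chart. Then

$$\sigma_{p'}-\sigma_p=(a'-a)A+(b'-b)g,$$

where $A$ and $g$ are the averages of $\partial_a\sigma$ and $\partial_b\sigma$ along the segment from $p$ to $p'$. On a small neighborhood, $(g,g',A,A')$ is arbitrarily close to $(1,0,0,-2k_0)$. Thus $\phi=b'-b+(a'-a)A/g$ satisfies (1). □

A segment might leave $Q_p$ and return along another arm. Nonpositive curvature rules this out.

**Lemma 9 (Excursions)** *Let $\Gamma<r^2$. If a path in $\mathcal D\cap\{|U_p|\le\Gamma\}$ leaves $Q_p$ and later returns, it returns through the side by which it left.*

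*Proof.* The functions $\pm U_p$ satisfy the maximum principle. Otherwise $\pm U_p+\eta|t|^2$ would have an interior maximum for some $\eta>0$, forcing $\Delta>0$ there.

Suppose that an excursion joins two different sides. Close it with two radial segments to $p$, drawn in the coordinates $(\alpha,\beta)$. The resulting loop lies in $\{|U_p|\le\Gamma\}$.

Choose two points just inside the corners of the first side, where $|U_p|>\Gamma$. The segment joining them crosses the loop exactly once, so the loop has nonzero winding number about one of them. Since $\mathcal D$ is convex, that point lies in a bounded complementary component contained in $\mathcal D$. This contradicts the maximum principle. □

### 3.4 The Lower Bound

The next lemma says that, after a negligible set of cores is removed, no segment is asymptotically larger than the bands of Lemma 3.

**Lemma 10 (Local Bound)** *Let $p_0$ be regular and $\varepsilon>0$. There is an open neighborhood $V$ of $p_0$ with the following property. For every finite family of disjoint $h$-segments there is a set $Z$ with $\mu(Z)=o(1)$, such that each member $S$ satisfies*

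$$\mu\bigl((S\cap V)\setminus Z\bigr)\le(1+\varepsilon)(4+o(1))\,h\log L.$$

*Both error terms are uniform over all families.*

*Proof.* Shrink $V_1$ so that $\nabla I$ is a diffeomorphism on it, and take $V$ with closure inside $V_1$. If the slope of the plane of $S$ is not in $\nabla I(V_1)$, Lemma 2(i) gives $\mu(S\cap V)=O(h)$.

Otherwise the plane is $T_p+\gamma$ for some $p\in V_1$, and

$$|\alpha\beta-\gamma|\le h\quad\text{on }S\cap Q_p.$$

Let $\Gamma$ be the least power of two with $\Gamma\ge|\gamma|+h$, so that $|U_p|\le\Gamma$ on $S$. Areas below are taken in $d\alpha\,d\beta$. For fixed $\alpha$, the variable $\beta$ ranges over an interval of length $2h/|\alpha|$. If $|\gamma|>2h$, we also have $|\alpha\beta|\ge\Gamma/6$.

Put $W_0=(\log L)^2$ and $W_1=LW_0$. If $\Gamma\ge W_0^{-5}$, then $|\alpha|\ge\Gamma/(6r)$ on $S\cap Q_p$. This set then has area $O(h\log W_0)=o(h\log L)$, and there is nothing to prove. For every other segment set

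$$W=\begin{cases}W_0,&|\gamma|\le2h\ \text{ or }\ \Gamma\ge W_1^{-5},\\ W_1,&\text{otherwise.}\end{cases}$$

In each case $\Gamma\le W^{-5}$ for small $h$.

*The ends of a segment.* Let $X$ and $Y$ be the suprema of $|\alpha|$ and $|\beta|$ on $S\cap Q_p$. Call a point of this set *terminal* if

$$|\alpha|\ge\frac X{8W}\qquad\text{or}\qquad|\beta|\ge\frac Y{8W}.$$

If $XY<64W^2\Gamma$, call all its points terminal.

Suppose that $|\gamma|>2h$. Then $\alpha\beta$ has a fixed nonzero sign, and the signs of $\alpha$ and $\beta$ are determined on each side of $Q_p$. Path-connectedness and Lemma 9 confine $S\cap Q_p$ to one quadrant. Each of the two displayed conditions therefore accounts for area at most $2h\log(8W)$. If $XY<64W^2\Gamma$, we have instead $|\alpha|\ge\Gamma/(6Y)\ge X/(384W^2)$. In either case the terminal area is at most

$$4h\log W+O(h)\le(4+o(1))\,h\log L.$$

Suppose that $|\gamma|\le2h$. Then $\Gamma<6h$ and $W=W_0$. The two displayed conditions account for area at most $8h\log(8W_0)$. If $XY<64W^2\Gamma$, the whole set $\{|\alpha|\le X,\ |\beta|\le Y,\ |\alpha\beta|\le\Gamma\}$ has area $O(h\log W_0)$. The terminal area is thus $o(h\log L)$.

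*The remaining points lie in cores.* Let $z\in S\cap Q_p$ be nonterminal, with coordinates $(\alpha_z,\beta_z)$. Then

$$\max\Bigl(|\alpha_z|,\frac{8W\Gamma}{Y}\Bigr)\le\min\Bigl(\frac X{8W},\frac\Gamma{|\beta_z|}\Bigr).$$

Round the left side up to a power of two $w$, and put $v=\Gamma/w$. This gives

$$|\alpha_z|\le w,\qquad|\beta_z|\le2v,\qquad 4Ww\le X,\qquad4Wv\le Y.$$

Assume $w\ge v$. The other case is the same with the axes interchanged.

Let $Q_0=\{|\alpha|\le2Ww,\ |\beta|\le2Wv\}$. The set $\{|\alpha\beta|\le\Gamma\}\cap(Q_p\setminus Q_0)$ has four arms, one reaching each side of $Q_p$. The segment $S$ meets both a horizontal and a vertical arm. By Lemma 9, a path in $S$ can change arms only by passing through $Q_0$. Hence $S$ contains a path in $Q_0$ from a side $|\alpha|=2Ww$ to a side $|\beta|=2Wv$.

On $Q_0$, the quadratic error in (3) satisfies

$$C\beta^2\le4CW^2\sqrt\Gamma\,w\le w,$$

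because $v\le\sqrt\Gamma\le w$ and $\Gamma\le W^{-5}$. In the coordinates of Definition 5, the path therefore satisfies $\min(|\xi|,|\zeta|)\le3$. It starts at $|\xi|>W$ and ends at $|\zeta|>W$, so it contains a $W$-hook of size $(w,v)$. By (3), the point $z$ lies in the core.

Choose one hook for each pair $(S,w)$ that arises, and let $Z$ be the union of the cores. Hooks with different centers belong to different segments, so they are disjoint. There are $O(\log L)$ values of $\Gamma$ used with $W_0$, and $O(L)$ values used with $W_1$. Applying Lemma 6 to each value and each choice of axes gives

$$\mu(Z)=O\Bigl(\frac{\log L}{W_0}+\frac L{W_1}\Bigr)=o(1).\qquad\square$$

**Theorem 11 (Lower Bound)** *Let $I$ be real-analytic with $\Delta\le0$ on $\mathcal D$, and let $\varepsilon>0$. For all sufficiently small $h$, any $n$ disjoint $h$-segments with union $A$ satisfy*

$$\mu(A)\le\varepsilon+(4+\varepsilon)\,n\,h\log L.$$

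*Proof.* Apply Lemma 10 with $\varepsilon/8$ at every regular point. Choose finitely many disjoint compact sets $E_1,\dots,E_m$ of regular points, each inside one of the resulting neighborhoods, that together omit $\mu$-measure less than $\varepsilon/2$.

By Definition 7(ii) and compactness, tangent planes at points of different $E_j$ are a positive distance apart. Hence there is $c>0$ such that every plane $P$ satisfies

$$|I-P|+|\nabla(I-P)|\ge c$$

on all but at most one of the $E_j$. Where this inequality holds, Lemma 2(i) shows that a segment with plane $P$ has measure $O(h)$. On the remaining $E_j$ we use Lemma 10.

Thus, outside a set of measure $\varepsilon/2+o(1)$, every segment has measure at most $(4+\varepsilon/2+o(1))h\log L$. Sum over the segments. □

Lemma 2(ii) and Theorems 4 and 11 together answer question (a).

**Theorem 12 (Number of Connected Segments)** *Let $I$ be real-analytic near the closed unit square. If $\Delta>0$ somewhere in $\mathcal D$, then $N(h)$ has order $1/h$. Otherwise*

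$$\lim_{h\to0}\;4h\log\log(1/h)\,N(h)=\int_{\mathcal D}\sqrt{-\Delta}\;dt.$$

In particular, the saddle $xy$ needs $(1+o(1))/(4h\log\log(1/h))$ connected segments.

## 4 Application to Plane Extraction

We model the global stage of the algorithm in [1] as follows. Let $K$ be an even kernel, nonincreasing on $[0,\infty)$, vanishing outside $[-1,1]$, and with $K(1/2)>0$. Start with $R=\mathcal D$. At each step choose a plane $P$ for which

$$\int_RK\bigl((I-P)/h\bigr)\,dt$$

is at least half its supremum. Output the region $R\cap\{|I-P|\le h\}$ and remove it from $R$.

This idealizes [1] in three ways. The maximization is global. The residuals are not centered at their mean, so the intercept is free. The later relabeling and boundary refinement are omitted.

**Theorem 13 (Fragmentation)** *Let $I$ be real-analytic with $\Delta<0$ on the closed unit square, and stop the procedure once half the area has been removed. There is $c>0$ such that, for small $h$, the extracted regions have on average at least $cL/\log L$ path components.*

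*Proof.* Put $\rho=h^{2/5}$, and let $t$ be at distance more than $\rho$ from the boundary. For $|p-t|\le\rho$,

$$I(t)-T_p(t)=\tfrac12(p-t)^T\nabla^2I(t)(p-t)+O(h^{6/5}).$$

The quadratic form is uniformly indefinite. Hence $|I(t)-T_p(t)|\le h/2$ for a set of points $p$ of area at least $c_1h\log(\rho^2/h)=c_1hL/5$.

Average over $p$. While $R$ has area at least $1/2$, some plane has kernel integral at least $c_2hL$. The chosen plane then removes area at least $c_2hL/(2K(0))$. The procedure therefore stops within $O(1/(hL))$ steps.

The path components of the extracted regions are disjoint $h$-segments. Their union has $\mu$-measure at least $\frac12\min\sqrt{-\Delta}$. By Theorem 11 there are at least $c_3/(h\log L)$ of them. Divide by the number of steps. □

This answers question (b) for the idealized procedure. On a saddle, the number of planes it reports falls short of the number of connected patches it produces by an unbounded factor.

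## 5 Conclusions

We determined the leading term in the number of connected planar segments needed for an analytic image of nonpositive curvature that is not identically zero. Allowing arbitrary connected shapes saves a factor of order $\log\log(1/h)$ over triangles, while one point of positive curvature removes the saving. The bound comes from a planar obstruction: hyperbolic bands can be nested but cannot cross. The same obstruction forces global plane extraction to fragment on saddles. The convergence is very slow, and we make no claim about pixel grids of practical size. Whether the same constant holds for all $C^3$ images remains open.
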